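# The Exact Decoding Cost of Robust and Secure Steganography in the Asymmetric Resource Scenario

Claude

*Autonomous unpublished manuscript*

## Abstract

In the asymmetric resource scenario of Bai et al., a sender who runs a generative model hides messages for a weak receiver. The receiver has neither the model nor its prefix, and reads the text through a binary symmetric channel. We determine how much computation such a receiver needs when it is not synchronized with the sender. Suppose that one key protects $T$ texts, each bit is flipped with probability $e$, and the model's bits have average conditional variance at least $\kappa$. Among all systems that use a pseudorandom function as a black box and call it $T^{o(1)}$ times to encode a text, the optimal decoding cost is $T^{\beta+o(1)}$, where

$$\beta=\frac{4e(1-e)}{4e(1-e)+\kappa(1-2e)^2}.$$

Our construction is stateless and is secure for every model. The matching lower bound allows arbitrary adaptive algorithms and rests on a hypercontractive inequality for partly frozen texts. The exponent is strictly larger than the one attainable, on the same hard models, by a receiver who knows the model. We also treat senders with unlimited computation and memory. On texts of length $T^{o(1)}$ they cannot lower the exponent when $\kappa=1$, and for every $\kappa$ they cannot lower it to first order in $e$.

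## 1. Introduction

Steganography lets people communicate where visible encryption would attract a censor. Its modern form hides messages in the sampling choices of a generative model. Secure methods such as METEOR [12] and DISCOP [13] make the receiver repeat the sender's model computation, which a receiver under surveillance may be unable to do.

Bai et al. [1] therefore proposed the asymmetric resource scenario. Their receiver is like a prisoner who overhears a short and imperfect piece of a conversation. They showed that a pseudorandom generator suffices to decode without the model or the prefix, even after random substitutions. Two difficulties remain before we can say how weak this receiver may be.

**Cost of synchronization:** the decoder of [1] regenerates the encoder's pseudorandom numbers, and security requires fresh numbers for every text. A receiver who overhears one of $T$ texts does not know which numbers were used. Trying every possibility takes time proportional to $T$. Deriving the numbers from the text avoids the search, but then one substitution can destroy the seed. Pseudorandom codes [3] solve this problem under structured hardness assumptions. Generic cryptography cannot solve it at cost $T^{o(1)}$ [4, 5], but those results do not determine the cost.

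**Cost of not knowing the model:** much of a generated text is predictable. The predictable part makes a seed no fresher, yet substitutions in it still corrupt the seed. A receiver without the model cannot tell which part to ignore.

This paper determines the combined cost. Our contributions are the following.

1. **Sublinear decoding without shared state.** We construct a model-free decoder that runs in time $T^{\beta+o(1)}$. The encoder runs in time $T^{o(1)}$ and makes one pass over the model.
2. **Optimality among all black-box systems.** No system with an efficient sender has a smaller exponent. In particular, giving up the model costs the receiver a polynomial factor.
3. **Limits of a powerful sender.** On short texts, a sender with unlimited resources still leaves the receiver $T^{\beta/(\beta+(1-2e)^2)-o(1)}$ work. This is tight when $\kappa=1$. The proof uses a Shearer-type inequality for adaptive algorithms that loses only logarithmic factors in the number of queries.

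## 2. Background and Related Work

### 2.1 Preliminaries

#### 2.1.1 Channel

As in [1], tokens are written in binary. We use the symbols $\pm1$. A model together with a prefix is called a *source*. It defines a distribution on texts $x\in\{\pm1\}^n$ through the conditional means and variances

$$b_j=\mathbb E[x_j\mid x_1,\dots,x_{j-1}],\qquad v_j=1-b_j^2 .$$

If the next bit has probabilities $p$ and $1-p$, then $v_j=4p(1-p)$. A source is *$\kappa$-rich* if $\sum_j v_j\ge\kappa n$ for every text it can produce.

The receiver sees a copy $y$ of $x$ in which each bit is flipped independently with probability $e$. Throughout, $e\in(0,1/2)$ and $\kappa\in(0,1]$ are constants. Put $\rho=1-2e$ and

$$\beta=\beta(\kappa)=\frac{1-\rho^2}{1-\rho^2+\kappa\rho^2},\qquad \eta(\kappa)=1-\beta(\kappa).$$

Equivalently,

$$1-\kappa+\frac{\kappa}{\eta(\kappa)}=\frac1{\rho^2}.\tag{1}$$

#### 2.1.2 Steganography

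We model the shared pseudorandom function as a secret, uniformly random function $F:\{0,1\}^*\to\{\pm1\}$. Its inputs are called *cells*. Reading $w$ bits of a key or of a generator's output counts as $w$ queries. This is the secret random oracle model of [4]. A system has two randomized algorithms.

- $\mathbf{Encode}^F$ takes a source and a message $m\in\{0,1\}$ and returns a text of length $n$.
- $\mathbf{Decode}^F$ takes only the received text, makes at most $Q$ adaptive queries, and returns $0$, $1$ or $\emptyset$. It keeps no state and no precomputed table.

A *$U$-query encoder* computes its $t$-th text from the source, the message, the counter $t$, fresh coins and at most $U$ adaptive queries. An *unlimited encoder* may read all of $F$ and keep any state. We take $Q,U\ge1$. A message of $T^{o(1)}$ bits can be sent as several texts without changing any exponent.

#### 2.1.3 Security

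**Definition 1 (Security for $T$ texts).** A censor adaptively submits $T$ pairs, each consisting of a source and a message. It receives either stegotexts made with one $F$, or independent samples from the sources. The *insecurity* is the largest distinguishing advantage of a censor with unlimited computation and no access to $F$.

Replacing $F$ by a pseudorandom function gives computational security in the usual way. Conversely, lower bounds in this model apply to black-box constructions. They do not apply to constructions based on structured assumptions such as learning parity with noise.

#### 2.1.4 Correctness and Robustness

**Definition 2 (Valid system).** A system is *valid* if, on $\kappa$-rich sources, its insecurity is at most $0.01$ and each of the $T$ texts is decoded correctly from its noisy copy with probability at least $0.99$.

Probabilities include the choice of $F$. The lower bounds assume only validity, while the construction achieves more. We write $\mathrm{negl}(T)$ for $T^{-\omega(1)}$.

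### 2.2 Related Work

#### 2.2.1 Theoretical Steganography

The robust system of Hopper, Langford and von Ahn [2] uses a synchronized counter. Christ and Gunn [3] removed the counter with pseudorandom codes. We borrow their embedding rule and their use of secret sparse parity checks. Ghentiyala and Guruswami [6] handled vanishing noise with a pseudorandom function, by following a seed with a tag.

The closest work is by Garg, Gunn and Wang [4]; see also Döttling, Müller and Rajasree [5]. They rule out black-box pseudorandom codes at constant noise. The argument of [4] learns frequent queries and then applies hypercontractivity. It treats uniform covertexts and query-bounded encoders, and gives no matching exponent. Theorem 5 follows that outline with a different learner and a new inequality. Its aim resembles the tight analysis of Merkle's puzzles [7].

Several ideas come from other areas. Our seed search uses locality-sensitive filters with a product structure [14, 15]. The value $4e(1-e)$, which is $\beta(1)$, is known from near-neighbor search [14] and agreement distillation [16]. Scaling the predictable part of the text is Costa's idea [17], and related contraction coefficients occur in key generation [18]. Lemma 2 extends the Bonami–Beckner inequality [19] at integer exponents.

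Lemma 4 is related to concentration for read-$k$ families [20]. The versions for adaptive algorithms that we know [21, 22], as well as presampling [23], lose polynomial factors in the number of queries. Such a loss would change our exponent. One step of our proof is a weighted form of the Schramm–Steif revealment bound [24].

#### 2.2.2 Practical Steganography

Model-free decoders commonly obtain their randomness in one of two ways. Some read a shared stream [1, 8], so an unsynchronized decoder must search the stream. Others hash earlier text [9, 10, 11], so the hashed bits must arrive intact. Our decoder searches only among seeds that correlate with the received text.

## 3. Method

### 3.1 Settings and Main Result

The sender produces up to $T$ short texts under one key, and the censor may collect all of them. The receiver obtains a noisy copy of one text and is told neither its index nor its source. Both parties know $T$, $n$, $e$ and $\kappa$.

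**Theorem 1.** As $T\to\infty$, the following hold.

**(a)** For $\exp((\ln T)^{2/3})\le n\le T^{o(1)}$, there is a stateless system with encoding time $T^{o(1)}$ and decoding time $T^{\beta+o(1)}$. For all sources, its insecurity and its probability of extracting a bit from a covertext are $\mathrm{negl}(T)$. On $\kappa$-rich sources its decoding error is $o(1)$.

**(b)** Every valid system with $n\to\infty$ and a $T^{o(1)}$-query encoder has $Q\ge T^{\beta-o(1)}$.

**(c)** Every valid system with $n\to\infty$, $n=T^{o(1)}$ and an unlimited encoder has $Q\ge T^{\beta/(\beta+\rho^2)-o(1)}$.

This section proves (a). Section 4 proves (b) and (c).

### 3.2 Steganography without Synchronization

#### 3.2.1 Construction

A stegotext has a *header*, sampled normally, and a *body*. The encoder derives a seed from the header and embeds parity checks determined by that seed in the body. The decoder lists the seeds compatible with the noisy header and tests each one. Appendix A explains the parameters informally.

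Set

$$L=\ln T,\quad \gamma=L^{-1/8},\quad k=\lceil\sqrt L\rceil,\quad \Lambda=\frac{(1+4\gamma)L}{k},$$

$$V=(1-\gamma)\kappa n,\quad \tau=\sqrt{2k\Lambda/V},\quad \alpha=\frac{\rho\kappa\gamma}{8},\quad R=\lceil4L^2\alpha^{-2k}\rceil .$$

We will use that $\gamma^2\Lambda=\Theta(L^{1/4})$, that $\tau=o(\gamma)$, and that $k$, $R$ and $1/\gamma$ are all $n^{o(1)}$.

A header length $h$ is *admissible* if $V\le h\le n-\gamma\kappa n/2$. For such $h$, put $\kappa_h=V/h$, $\eta_h=\eta(\kappa_h)$ and

$$A_h=1+\eta_h^2\,\frac{1-\kappa_h}{\kappa_h},\qquad D_h=1+\eta_h\,\frac{1-\kappa_h}{\kappa_h},\qquad B_h=\lceil\exp((1+\gamma)A_h\Lambda)\rceil .$$

Since $(1-\gamma)\kappa\le\kappa_h\le1$, both $A_h$ and $D_h$ are $\Theta(1)$. By (1), $\rho^2\kappa_hD_h=\eta_h$. Hence

$$A_h-\rho^2\kappa_hD_h^2=1-\eta_h\le\beta+O(\gamma).\tag{2}$$

For every admissible $h$, disjoint parts of $F$ supply the following independent objects.

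- A partition $S_1,\dots,S_k$ of $\{1,\dots,h\}$, with each position assigned independently and uniformly.
- For each $l\le k$, uniform vectors $g_{l,1},\dots,g_{l,B_h}\in\{\pm1\}^{S_l}$.
- For each *seed* $u=(h,u_1,\dots,u_k)$ with $1\le u_l\le B_h$, uniformly random disjoint $k$-subsets $J_1^u,\dots,J_R^u$ of $\{h+1,\dots,n\}$, and uniform signs $\zeta_1^u,\dots,\zeta_R^u$.

There are $T^{O(1)}$ seeds. Using $L^2$ extra random bits for each uniform choice makes the total rounding error negligible, and we ignore it.

Inner products with $g\in\{\pm1\}^{S_l}$ are taken over $S_l$. Call $g$ *good* for the header $x$ if

$$\tau\langle g,x-b\rangle\ge2(1-\gamma)\Lambda\quad\text{and}\quad\tau\langle g,x\rangle\ge2(1-\gamma)D_h\Lambda .\tag{3}$$

The first condition makes the seed fresh. The second lets a receiver who does not know $b$ find it.

#### 3.2.2 Encoding & Decoding

**Algorithm 1: Encoding a bit $m$.**

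1. Sample from the source up to the first $h$ with $\sum_{j\le h}v_j\ge V$.
2. If $h$ is admissible, then for each $l$ let $u_l$ be the first index for which $g_{l,u_l}$ is good.
3. If $h$ does not exist or is not admissible, or some $u_l$ does not exist, complete the text by normal sampling and return it.
4. Let $u=(h,u_1,\dots,u_k)$. With fresh coins, draw a uniform *codeword* $c\in\{\pm1\}^{\{h+1,\dots,n\}}$ subject to $\prod_{j\in J_a^u}c_j=(-1)^m\zeta_a^u$ for all $a\le R$.
5. For $j=h+1,\dots,n$, obtain $b_j$ from the model and sample $x_j$ with mean $b_j+c_j(1-|b_j|)$.

Step 5 is the embedding of [3]. It is also the two-permutation sampler of [1], with its random number drawn from $[0,1/2)$. If $c$ is uniform, it samples exactly from the source.

**Algorithm 2: Decoding $y$.**

1. For each admissible $h$ and each $l$, form the list
$$\mathcal L_l=\{i:\tau\langle g_{l,i},y\rangle\ge2(1-2\gamma)\rho D_h\Lambda\}.$$
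Discard $h$ if $\prod_l|\mathcal L_l|>T^{\beta+\sqrt\gamma}$.
2. For each remaining $h$ and each seed $u\in\{h\}\times\mathcal L_1\times\dots\times\mathcal L_k$, compute the score $\sum_{a\le R}\zeta_a^u\prod_{j\in J_a^u}y_j$.
3. At the first score of absolute value at least $L\sqrt R$, return $0$ if it is positive and $1$ if it is negative. If there is none, return $\emptyset$.

### 3.3 Properties of the System

#### 3.3.1 Cost

The quantities $n$, $k$, $R$ and $B_h=\exp(O(\sqrt L))$ are all $T^{o(1)}$. So encoding takes time $T^{o(1)}$, with one model call per bit. The decoder tests at most $nT^{\beta+\sqrt\gamma}$ seeds and takes time $T^{\beta+o(1)}$.

#### 3.3.2 Security

Seeds will sometimes repeat. We first show that a few repetitions are harmless, which avoids a birthday loss in the exponent.

**Lemma 1.** Let $t=\lceil L\rceil$. For a fixed seed, generate $t$ codewords for each of the two messages. Over the choice of the seed's sets and signs, these $2t$ codewords are within statistical distance $\mathrm{negl}(T)$ of independent uniform strings.

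*Proof.* Remove the $R$ parity constraints one at a time. When removing constraint $a$, condition on the other sets, on their signs, and on all codeword entries in those sets. There remain $N=n-h-k(R-1)\ge n^{1-o(1)}$ positions, and $J_a$ is a uniform $k$-subset of them.

Write $\chi_J(c)=\prod_{j\in J}c_j$, and let $m_i$ be the message of the $i$-th codeword $c^i$. Relative to the uniform distribution, the remaining entries have density

$$\mathbb E_{J,\zeta}\prod_{i=1}^{2t}\bigl(1+(-1)^{m_i}\zeta\chi_J(c^i)\bigr)=1+\binom Nk^{-1}\sum_J\ \sum_{\substack{I\ne\emptyset\\ |I|\text{ even}}}\pm\prod_{i\in I}\chi_J(c^i).$$

The products in the sum are distinct characters and hence orthonormal. So the $\chi^2$-divergence is at most $2^{2t}/\binom Nk$, and the statistical distance is at most its square root. Now $2^{2t}=T^{O(1)}$, whereas $\binom Nk\ge(N/k)^k\ge\exp((1-o(1))L^{7/6})$. Summing over the $R$ constraints proves the lemma. ∎

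**Theorem 2.** The insecurity of the system is $\mathrm{negl}(T)$, with no restriction on the sources.

*Proof.* Fix all partitions and all vectors $g_{l,i}$. We first bound the probability that a header produces a given seed $u=(h,u_1,\dots,u_k)$.

Let $G\in\{\pm1\}^h$ agree with $g_{l,u_l}$ on each $S_l$. Given the past, $x_j-b_j$ has mean zero, variance $v_j$ and absolute value at most $2$. Therefore

$$\exp\Bigl(\tau\sum_{j\le i}G_j(x_j-b_j)-\tfrac12\tau^2\exp(2\tau)\sum_{j\le i}v_j\Bigr)$$

is a supermartingale in $i$. If the seed is $u$, then $\sum_{j\le h}v_j\le V+1$, and (3) gives $\tau\langle G,x-b\rangle\ge2(1-\gamma)k\Lambda$. Since $\tau^2V/2=k\Lambda$, Markov's inequality gives, for every source and all large $T$,

$$\mathbb P\{\text{seed}=u\}\le\exp\bigl(-(1-2\gamma-o(\gamma))k\Lambda\bigr)\le T^{-1-\gamma}.\tag{4}$$

Consider four games.

- $G_0$ is the real game.
- $G_1$ is $G_0$, halted when a seed is selected for the $(t+1)$-st time.
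- $G_2$ is $G_1$ with independent uniform codewords.
- $G_3$ is $G_2$ without halting. Its texts are exact samples from the sources.

Headers use fresh coins, so (4) holds conditionally on the whole history in every game. The probability of halting is therefore at most

$$T^{O(1)}\binom T{t+1}T^{-(1+\gamma)(t+1)}\le T^{O(1)-\gamma L}=\mathrm{negl}(T).$$

This bounds the distance between $G_0$ and $G_1$, and that between $G_2$ and $G_3$. In $G_1$ we may draw $t$ codewords per seed and message in advance. Applying Lemma 1 to each of the $T^{O(1)}$ seeds shows that $G_1$ and $G_2$ are negligibly close. ∎

#### 3.3.3 Correctness

**Theorem 3.** On any text independent of $F$, the decoder returns $\emptyset$ except with probability $\mathrm{negl}(T)$.

*Proof.* Condition on everything except the signs $\zeta$. Each score is a sum of $R$ independent uniform signs. By Hoeffding's inequality it reaches the threshold with probability at most $2\exp(-L^2/2)$. There are $T^{O(1)}$ seeds. ∎

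#### 3.3.4 Robustness against Substitution

**Theorem 4.** For every source and message, the decoding error is at most $\mathbb P\{\sum_jv_j<\kappa n\}+o(1)$, where the probability refers to a normal sample from the source.

*Proof.* A single codeword is uniform, because the signs are uniform. So a single stegotext has exactly the distribution of the source. If $\sum_jv_j\ge\kappa n$, then $h$ exists and $\sum_{j>h}v_j\ge\gamma\kappa n-1\ge\gamma\kappa n/2$. In particular, $h$ is admissible. We show that each remaining cause of failure has probability $o(1)$.

*The header is typical.* The partial sums of $(x_j-b_j)^2-v_j$ and of $(x_j-b_j)b_j$ are martingales with bounded increments. By Azuma's inequality, both are $O(n^{2/3})$ at time $h$ with probability $1-o(1)$.

The partition is independent of the header. By Hoeffding's inequality, each class receives a $1/k$ share of each relevant sum, up to $O(n^{2/3})$. Since $\tau^2n^{2/3}=o(\gamma\Lambda)$, on every $S_l$ we have, up to errors $o(\gamma\Lambda)$,

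$$\tau^2|S_l|=\frac{2\Lambda}{\kappa_h},\quad \tau^2\|x-b\|^2=2\Lambda,\quad \tau^2\|b\|^2=2\Lambda\frac{1-\kappa_h}{\kappa_h},\quad \tau^2\langle x-b,b\rangle=0.\tag{5}$$

Fix such a header and partition.

*Good vectors exist.* Let $z=(x-b)+\eta_hb$. Tilt the uniform distribution of $g\in\{\pm1\}^{S_l}$ by the density $\prod_{j\in S_l}(1+\tau z_jg_j)$. By (5), under the tilted distribution the statistics

$$\tau\langle g,x-b\rangle,\qquad\tau\langle g,x\rangle,\qquad\sum_{j\in S_l}\ln(1+\tau z_jg_j)$$

have means $2\Lambda$, $2D_h\Lambda$ and $A_h\Lambda$, up to $o(\gamma\Lambda)$. For the third we used that its $j$-th term has mean $\tau^2z_j^2/2+O(\tau^4)$. Each statistic has variance $O(\Lambda)$.

By Chebyshev's inequality, with tilted probability at least $1/2$ the vector is good and the density is at most $\exp((1+\gamma/2)A_h\Lambda)$. So a uniform vector is good with probability at least $\frac12\exp(-(1+\gamma/2)A_h\Lambda)$. The probability that some class has no good vector is at most $k\exp(-\frac12\exp(\gamma\Lambda/2))=o(1)$.

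*The true seed is listed.* Over the noise, $\tau\langle g_{l,u_l},y\rangle$ has mean at least $2(1-\gamma)\rho D_h\Lambda$. By Hoeffding's inequality, some $u_l$ is missing from its list with probability at most $k\exp(-\Omega(\gamma^2\Lambda))=o(1)$.

*The lists are short.* The vectors are independent of the noisy header. Hoeffding's inequality, (5) and (2) give

$$\mathbb E|\mathcal L_l|\le B_h\exp\bigl(-(1-O(\gamma))\rho^2\kappa_hD_h^2\Lambda\bigr)\le\exp\bigl((\beta+O(\gamma))\Lambda\bigr).$$

Given the noisy header and the partition, the $k$ lists are independent. So $\mathbb E\prod_l|\mathcal L_l|\le T^{\beta+O(\gamma)}$. By Markov's inequality, the true $h$ is discarded with probability $o(1)$.

*The true seed gives the right bit.* Condition on the header and on the seed $u$. The codeword $c$ is uniform and independent of the sets $J_a^u$. Hence the variables $\xi_j=c_jy_j$ are jointly independent of those sets.

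Given the earlier positions, $\xi_j$ has mean $\rho(1-|b_j|)\ge\rho v_j/2$. By Azuma's inequality, except with probability $o(1)$, the average of $\xi_j$ over the body is at least $\alpha$ whenever $\sum_{j>h}v_j\ge\gamma\kappa n/2$.

The score of $u$ equals $(-1)^m\sum_a\prod_{j\in J_a^u}\xi_j$. Drawing the $kR$ positions with replacement changes its distribution by at most $(kR)^2/(n-h)=o(1)$. After this change, the $R$ products are independent given $\xi$, each with mean at least $\alpha^k$. Since $R\alpha^k\ge2L\sqrt R$, their sum is at least $L\sqrt R$ except with probability $\exp(-L^2/2)$.

*No other seed is accepted.* The signs of the other seeds are independent of $y$, so the proof of Theorem 3 applies to them. ∎

This proves Theorem 1(a).

## 4. Lower Bounds

### 4.1 Settings

Fix $\kappa'\in(\kappa,1)$, or $\kappa'=1$ if $\kappa=1$. Draw $s\in\{-1,0,1\}^n$ with independent coordinates, where $s_j=0$ with probability $\kappa'$ and $s_j$ is a uniform sign otherwise. Let $P_s$ be the source with $b_j=s_j$. Its bits are uniform where $s_j=0$ and frozen elsewhere.

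For large $n$, the source $P_s$ is $\kappa$-rich with probability at least $0.99$. We write $P_s\varphi=\mathbb E_{x\sim P_s}\varphi(x)$, and $(Wf)(x)=\mathbb E[f(y)\mid x]$ for the noise operator.

Averaged over $s$, a noisy covertext is uniform. Choose a message $m$ that the decoder returns on a uniform text with probability at most $1/2$. Let the sender encode $m$ with the source $P_s$ a total of $T$ times. For a valid system, on average over $s$:

- a noisy covertext decodes to $m$ with probability at most $0.5$;
- each noisy stegotext decodes to $m$ with probability at least $0.98$;
- the $T$ stegotexts are within statistical distance $0.02$ of $P_s^{\otimes T}$.

Fix a large integer $r$ and let $q=\lceil\eta(\kappa')(r-1)\rceil+1$. Then $2\le q<r$, and $1-q/r\to\beta(\kappa')$ as $r\to\infty$.

### 4.2 Preparations

The first lemma expresses the receiver's ignorance of the source: the function $f$ may not depend on $s$. It is proved in Appendix B.

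**Lemma 2 (Hypercontractivity with frozen bits).** Draw $s$ as above, with any $\kappa'\in(0,1]$. Let $2\le q\le r$ be integers with $q-1\ge\eta(\kappa')(r-1)$. For every $f:\{\pm1\}^n\to[0,\infty)$,

$$\mathbb E_s\Bigl[\bigl(P_s[(Wf)^r]\bigr)^{q/r}\Bigr]\le\mathbb E_{y\text{ uniform}}\,f(y)^q.$$

The second lemma says that a short secret cannot explain $T$ secure texts. It is a variant of Lemma 1 of [4].

**Lemma 3.** Let $(x^1,\dots,x^T)$ be within statistical distance $\Delta$ of $P^{\otimes T}$. Let $\{\varphi_z\}$ be at most $2^w$ functions with values in $[0,1]$, where $w\ge1$. For any random index $Z$, however it depends on the texts,

$$\mathbb E\Bigl[\frac1T\sum_t\varphi_Z(x^t)-P\varphi_Z\Bigr]\le\Delta+\sqrt{w/T}.$$

*Proof.* The bracket is at most the maximum of $0$ and its values over all fixed $z$. This maximum is a function of the texts with values in $[0,1]$. Under $P^{\otimes T}$, Hoeffding's lemma and the maximal inequality bound its mean by $\sqrt{\ln(2^w+1)/(2T)}\le\sqrt{w/T}$. Changing the distribution adds at most $\Delta$. ∎

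The third lemma limits what a sender gains by knowing all of $F$. It is proved in Appendix C.

**Lemma 4 (Advice and adaptive queries).** A randomized algorithm makes at most $Q$ adaptive queries to $F\in\{\pm1\}^N$ and returns a number in $[0,1]$. Let $g(F)$ be its expected output, and $w_i(F)$ the probability that it queries cell $i$. Let $\mu$ be uniform, and let $\nu$ have Kullback–Leibler divergence $d$ from $\mu$, in nats. For an integer $r\ge2$, $\delta\in(0,1]$ and $\lambda=\delta^{1-r}$,

$$\mathbb E_\nu g\le\mathbb E_\mu\Bigl[g+\lambda\sum_iw_i^r\Bigr]+0.01+4\sqrt{\delta\, d\,\ln(3\lambda Q)\ln(100Q)}.$$

We also use the elementary bound

$$p^a(1-p)^K\le a^aK^{-a}\qquad(p\in[0,1],\ a>0,\ K\ge1).\tag{6}$$

### 4.3 Results

#### 4.3.1 On Efficient Senders

**Theorem 5.** For large $n$, every valid system with a $U$-query encoder satisfies

$$Q\,U^q\ge\frac{0.42^q}{2\cdot10^4}\,T^{1-q/r}.$$

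*Proof.* Let $K=\lfloor T/(10^4U)\rfloor$. If $K=0$, the claim is immediate. A *run* of the encoder uses $P_s$, $m$, a uniform counter in $\{1,\dots,T\}$ and fresh coins.

*Training.* Perform $K$ independent runs with the same $F$. Let $\omega$ be their randomness, $H$ the set of cells they query, and $Z$ the sequence of answers. Put $\mathcal G=(s,\omega,Z)$. Given $\mathcal G$, the function $F$ is uniform outside $H$.

Let $F'$ agree with $F$ on $H$ and be freshly random elsewhere. Then $(s,\omega,F')$ has the distribution of $(s,\omega,F)$. In particular, $F'$ is independent of $s$.

Perform one more run with $F$. Let $x$ be its text, $y$ the noisy copy, and $E$ its set of queries outside $H$. Let $\nu$ be the distribution of $x$ given $\mathcal G$. For fixed $(s,\omega)$, the variable $Z$ takes at most $2^{KU}$ values. Lemma 3, applied to the indicators of $\{x:\nu(x)>P_s(x)\}$, gives

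$$\mathbb E\,\mathrm{TV}(\nu,P_s)\le0.03.\tag{7}$$

*The decoder must hit $E$.* Given $\mathcal G$, the pair $(x,E)$ is independent of $F'$. By (7), $\mathbf{Decode}^{F'}(y)=m$ with probability at most $0.53$.

Let $F''$ agree with $F$ on $E$ and with $F'$ elsewhere. Then $(x,F'')$ has the distribution of $(x,F)$, so $\mathbf{Decode}^{F''}(y)=m$ with probability at least $0.98$. The two executions agree unless the first queries a cell of $E$. So this happens with probability at least $0.45$.

*Hitting $E$ is expensive.* Retain the run with probability $\min\{1,P_s(x)/\nu(x)\}$. By (7), this loses probability at most $0.03$. On the support of $P_s$, define

$$\psi_i(x')=\frac{\mathbb P\{x=x',\text{ retained},\ i\in E\mid\mathcal G\}}{P_s(x')}\in[0,1].$$

Then $P_s\psi_i\le\pi_i$, where $\pi_i=\mathbb P\{i\in E\mid\mathcal G\}$.

Let $f_i(y)$ be the probability, over the decoder's coins, that $\mathbf{Decode}^{F'}(y)$ queries $i$. Put $C_i=P_s[(Wf_i)^r]$ and $a=\frac{r-q}{r(q-1)}\in(0,1]$. A union bound and two applications of Hölder's inequality give

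$$0.42\le\mathbb E\sum_iP_s[\psi_i\,Wf_i]\le\mathbb E\sum_i\pi_i^{1-1/r}C_i^{1/r}\le\Bigl(\mathbb E\sum_iC_i^{q/r}\Bigr)^{1/q}\Bigl(\mathbb E\sum_i\pi_i^{1+a}\Bigr)^{1-1/q}.$$

Since $F'$ is independent of $s$, Lemma 2 applies for each fixed $F'$. As $f_i\le1$ and $\sum_if_i\le Q$,

$$\mathbb E\sum_iC_i^{q/r}\le Q.\tag{8}$$

Let $p_i$ be the probability that an encoder run queries $i$, given $(s,F)$. Then $\pi_i=\mathbb E[\mathbf 1_{i\notin H}\,p_i\mid\mathcal G]$ and $\sum_ip_i\le U$. Jensen's inequality and (6) give

$$\mathbb E\sum_i\pi_i^{1+a}\le\mathbb E\sum_i(1-p_i)^Kp_i^{1+a}\le UK^{-a}.$$

Hence $0.42^q\le Q\,U^{q-1}K^{-(1-q/r)}$. Finally, $K\ge T/(2\cdot10^4U)$. ∎

Taking $r$ large and $\kappa'$ close to $\kappa$ proves Theorem 1(b).

#### 4.3.2 On Unlimited Senders

The preceding proof fails when the sender reads all of $F$. However, a text of length $n$ still carries at most $n$ bits of information about $F$.

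**Theorem 6.** Every valid system with $n\to\infty$ and $n=T^{o(1)}$ has $Q\ge T^{\beta/(\beta+\rho^2)-o(1)}$, whatever its encoder.

*Proof.* We may assume that $K=\lfloor T/(10^4Q)\rfloor\ge1$. This time, train by running the *decoder* on $K$ independent noisy covertexts of $P_s$. Let $\omega$ consist of these texts and the decoder's coins, and define $H$, $Z$ and $\mathcal G$ as before. Define $f_i$ and $C_i$ as before, but using $F$ itself. Since $F$ is independent of $s$, (8) still holds.

Let $x$ be a uniformly chosen one of the $T$ stegotexts. Given $(\mathcal G,x)$, consider the algorithm that adds noise to $x$, runs the decoder with queries in $H$ answered from $Z$, and reports whether the result is $m$. It can reach finitely many cells. Write $g_x$ for its acceptance probability. It queries a cell $i\notin H$ with probability $Wf_i(x)$.

Given $\mathcal G$, the cells outside $H$ are uniform. Conditioning also on $x$ produces a divergence whose mean is at most $I(F;x\mid\mathcal G)\le n$. Apply Lemma 4 with $\delta=1/(n\ln^3T)$. Then $\lambda=T^{o(1)}$, and the square-root term has mean $o(1)$. We obtain

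$$0.98\le\mathbb E\,\varphi_{\mathcal G}(x)+0.01+o(1),$$

where, for each fixed text $x'$,

$$\varphi_{\mathcal G}(x')=\min\Bigl\{1,\ \mathbb E\Bigl[g_{x'}(F)+\lambda\sum_{i\notin H}(Wf_i(x'))^r\Bigm|\mathcal G\Bigr]\Bigr\}.$$

For fixed $(s,\omega)$ there are at most $2^{KQ}$ such functions. By Lemma 3,

$$\mathbb E\,\varphi_{\mathcal G}(x)\le0.03+\mathbb E\,P_s\varphi_{\mathcal G}\le0.53+\lambda\,\mathbb E\sum_{i\notin H}C_i .$$

It follows that $\mathbb E\sum_{i\notin H}C_i\ge T^{-o(1)}$.

We now bound this sum from above. Given $(s,F)$, a training run queries $i$ with probability $p_i=P_s[Wf_i]$. Put $q_0=\lceil\rho^2(r-1)\rceil+1$. Average $f_i$ over the noise on the frozen bits, and apply Lemma 2 with $\kappa'=1$ on the free bits. This gives $C_i\le p_i^{r/q_0}$. With $a=(r-q)/q_0$, inequalities (6) and (8) yield

$$\mathbb E\sum_{i\notin H}C_i=\mathbb E\sum_i(1-p_i)^KC_i\le\mathbb E\sum_iC_i^{q/r}p_i^a(1-p_i)^K\le a^aQK^{-a}.$$

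Since $K=\Theta(T/Q)$, we conclude that $Q^{1+a}\ge T^{a-o(1)}$. As $r\to\infty$ and $\kappa'\to\kappa$, the constant $a$ tends to $\beta/\rho^2$. ∎

### 4.4 Comparison with Existing Methods

Searching a shared stream has exponent $1$. The table shows the optimal exponent for efficient senders and the lower bound for unlimited senders.

| Error probability $e$ | $\kappa$ | Optimal exponent $\beta$ | Lower bound, unlimited sender |
|---|---|---|---|
| 0.01 | 1 | 0.040 | 0.040 |
| 0.01 | 0.5 | 0.076 | 0.073 |
| 0.01 | 0.1 | 0.292 | 0.233 |
| 0.05 | 1 | 0.190 | 0.190 |
| 0.05 | 0.5 | 0.319 | 0.283 |
| 0.05 | 0.1 | 0.701 | 0.464 |

The ratio of the last two columns is $\beta+\rho^2$. It equals $1$ when $\kappa=1$ and tends to $1$ as $e\to0$.

The results also isolate the cost of being model-free. A receiver who knew $s$ could use our system with $\kappa=1$ on the free positions of $P_s$ and pay $T^{4e(1-e)+o(1)}$. By Theorem 5, a model-free receiver with an efficient sender must pay $T^{\beta-o(1)}$ on these same sources. For $e=0.05$ and $\kappa=0.1$, the exponent rises from $0.19$ to about $0.70$.

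## 5. Conclusion

With a black-box pseudorandom function and an efficient sender, robust steganography for an unsynchronized, model-free receiver has optimal decoding cost $T^{\beta+o(1)}$. The result is asymptotic, and we have not optimized the lower-order factors for practical use.

Two cases remain unsettled. For unlimited senders and $\kappa<1$, we only place the exponent between $\beta/(\beta+\rho^2)$ and $\beta$. For senders who spend polynomially many queries on polynomially long texts, Theorem 5 applies, but we give no matching construction.

## Appendix A. Intuition

This appendix is informal and is not used in the proofs.

Write the header as $x=b+(x-b)$. Only $x-b$ is fresh, but the receiver can only measure correlation with all of $x$. Suppose the seed is a random vector correlated with $(x-b)+\theta b$.

To keep each seed's probability near $1/T$, we need about $T^{1+\theta^2(1-\kappa)/\kappa}$ seeds. The receiver's correlation test keeps a fraction $T^{-\rho^2(\kappa+\theta(1-\kappa))^2/\kappa}$ of them. The product of these two numbers is smallest at $\theta=\eta(\kappa)$, where it equals $T^\beta$.

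## Appendix B. Proof of Lemma 2

Write $\kappa$ for $\kappa'$ and $\eta$ for $\eta(\kappa')$.

*One bit.* By scaling and symmetry, take $f(y)=1+ay$ with $0\le a\le1$. Then $Wf(x)=1+\rho ax$. Let $M_p(z)=\frac12((1+z)^p+(1-z)^p)$. We must show

$$(1-\kappa)M_q(\rho a)+\kappa M_r(\rho a)^{q/r}\le M_q(a).\tag{9}$$

We first claim that for $0\le z<1$,

$$M_r(z)^{q/r}-1\le\frac{r-1}{q-1}\bigl(M_q(z)-1\bigr).\tag{10}$$

Both sides vanish at $0$, and $M_p'(z)=\frac{p(p-1)}2\int_{1-z}^{1+z}t^{p-2}\,dt$. Comparing derivatives, it suffices to show for $z>0$ that

$$M_r(z)^{(q-r)/r}\le\frac{\int_{1-z}^{1+z}t^{q-2}\,dt}{\int_{1-z}^{1+z}t^{r-2}\,dt}.$$

Substitute $w=t^{r-1}$. The right side becomes the average of the convex function $w^{(q-r)/(r-1)}$ over an interval with midpoint $M_{r-1}(z)$. By Jensen's inequality it is at least $M_{r-1}(z)^{(q-r)/(r-1)}$. Power means increase with the exponent and $q-r\le0$, so this is at least $M_r(z)^{(q-r)/r}$. This proves (10).

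By (10), the hypothesis $\frac{r-1}{q-1}\le\frac1\eta$, and (1), the left side of (9) is at most

$$1+\Bigl(1-\kappa+\frac\kappa\eta\Bigr)\bigl(M_q(\rho a)-1\bigr)=1+\frac{M_q(\rho a)-1}{\rho^2}.$$

Since $q$ is an integer, $M_q(z)-1$ is a polynomial in $z^2$ with nonnegative coefficients and no constant term. Hence $M_q(\rho a)-1\le\rho^2(M_q(a)-1)$, which proves (9).

*Induction on $n$.* Write $s=(s',s_n)$, and let $W'$ be the noise operator on the first $n-1$ bits. For fixed $s'$, put $\phi(y_n)=\|W'f(\cdot,y_n)\|_{L^r(P_{s'})}$. Minkowski's inequality gives

$$\|Wf(\cdot,x_n)\|_{L^r(P_{s'})}\le(W\phi)(x_n).$$

By the one-bit case,

$$\mathbb E_{s_n}\bigl(P_s[(Wf)^r]\bigr)^{q/r}\le\mathbb E_{s_n}\bigl(P_{s_n}[(W\phi)^r]\bigr)^{q/r}\le\mathbb E_{y_n}\phi(y_n)^q .$$

Average over $s'$ and apply the induction hypothesis to $f(\cdot,y_n)$. ∎

## Appendix C. Proof of Lemma 4

We define a potential that discards runs likely to meet other runs, and follow it while the cells of $F$ are revealed in random order.

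*The potential.* A *transcript* $\ell$ consists of the algorithm's coins and the answers it receives. There are finitely many. Let $I(\ell)$ be its set of queries and $o(\ell)$ its output. For a function $a$ from transcripts to $[0,1]$, define

$$w_i^a(F)=\mathbb E[a(\ell)\mathbf 1_{i\in I(\ell)}\mid F],\qquad\Phi_a(F)=1-\mathbb E[a(\ell)(1-o(\ell))\mid F]+\lambda\sum_iw_i^a(F)^r.$$

Then $\Phi_a\ge g$, and $\Phi_1=g+\lambda\sum_iw_i^r$. For a subcube $\sigma$, let $\mathbb E_\sigma$ denote expectation with $F$ uniform on $\sigma$, and put

$$\Psi(\sigma)=\min_a\mathbb E_\sigma\Phi_a .$$

The minimum exists by compactness. In Steps 1 and 2, fix $\sigma$ and a minimizer $a$.

*Step 1: every cell has small weight.* Let $\ell$ have positive probability under $\sigma$, with $a(\ell)>0$. The derivative of $\mathbb E_\sigma\Phi_a$ with respect to $a(\ell)$ cannot be positive. Therefore

$$\lambda r\,\mathbb E_\sigma\Bigl[\sum_{i\in I(\ell)}(w_i^a)^{r-1}\Bigm|\ell\Bigr]\le1-o(\ell)\le1.\tag{11}$$

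Keep only the term for cell $i$, multiply by $a(\ell)\mathbf 1_{i\in I(\ell)}$, and average. This gives $\lambda r\,\mathbb E_\sigma(w_i^a)^r\le\mathbb E_\sigma w_i^a$. By Jensen's inequality,

$$\mathbb E_\sigma w_i^a\le\delta\quad\text{for every }i.\tag{12}$$

*Step 2: the linear part of $\Phi_a$ is small.* Perform $r$ runs $\ell_1,\dots,\ell_r$ with independent coins on the same $F$, and set

$$A_0=a(\ell_1)(1-o(\ell_1)),\qquad A_1=\lambda\,\Bigl|\bigcap_jI(\ell_j)\Bigr|\prod_ja(\ell_j).$$

Then $\Phi_a=1-\mathbb E[A_0\mid F]+\mathbb E[A_1\mid F]$. Associate $I=I(\ell_1)$ with $A_0$, and $I=\bigcup_jI(\ell_j)$ with $A_1$. In both cases,

$$0\le A\le\lambda Q,\qquad\mathbb E_\sigma A\le1,\qquad\mathbb E_\sigma[A\mathbf 1_{i\in I}]\le\delta.\tag{13}$$

For $A_0$ this follows from (12). For $A_1$, inequality (11) says that $\mathbb E_\sigma[A_1\mid\ell_j]\le a(\ell_j)/r$. Then (12) and a union bound over $j$ give (13).

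Let $u$ be a unit vector supported on the free cells of $\sigma$. Put $X=\sum_{i\in I}u_iF_i$ and $Y=\sum_{i\in I}u_i^2$. Given the transcripts that define $A$, every free cell outside $I$ is unbiased. Hence

$$\sum_iu_i\,\mathbb E_\sigma[F_iA]=\mathbb E_\sigma[AX].$$

Each newly queried free cell is a uniform sign given the earlier answers. So $\mathbb E_\sigma\exp(\theta X-\theta^2Y/2)\le1$ for every $\theta>0$. Apply Young's inequality $A\xi\le A\ln A-A+\exp(\xi)$ with $\xi=\theta X-\theta^2Y/2$. By (13),

$$\theta\,\mathbb E_\sigma[AX]-\theta^2\delta/2\le\ln(\lambda Q)+1\le\ln(3\lambda Q).$$

Optimizing $\theta$ gives $\mathbb E_\sigma[AX]\le\sqrt{2\delta\ln(3\lambda Q)}$. This holds for every $u$ and for both $A_0$ and $A_1$. Consequently

$$\Bigl(\sum_{i\text{ free}}\mathbb E_\sigma[F_i\Phi_a]^2\Bigr)^{1/2}\le\Gamma,\qquad\Gamma=2\sqrt{2\delta\ln(3\lambda Q)}.\tag{14}$$

*Step 3: revealing $F$.* Add independent, uniform, unused cells so that $N_0=N/(100Q)$ is a positive integer. Draw $F\sim\nu$ and reveal its cells in an independent uniformly random order. Let $\sigma_j$ be the resulting subcube when $j$ cells remain free, and put

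$$\epsilon_j^2=\frac1j\sum_{i\text{ free}}\mathbb E_\nu[F_i\mid\sigma_j]^2 .$$

The chain rule for divergence and Pinsker's inequality give $\sum_j\mathbb E\,\epsilon_j^2\le2d$.

Let $a$ be a minimizer at $\sigma_j$. If cell $i$ is revealed next, then

$$\Psi(\sigma_{j-1})\le\mathbb E_{\sigma_{j-1}}\Phi_a=\Psi(\sigma_j)+F_i\,\mathbb E_{\sigma_j}[F_i\Phi_a].$$

Average over $i$ and $F_i$. By (14) and Cauchy–Schwarz, the conditional expected increase of $\Psi$ is at most $\Gamma\epsilon_j/\sqrt j$. Summing and using Cauchy–Schwarz again,

$$\mathbb E\,\Psi(\sigma_{N_0})-\Psi(\sigma_N)\le\Gamma\Bigl(\sum_{j=N_0+1}^{N}\frac1j\Bigr)^{1/2}\sqrt{2d}\le\Gamma\sqrt{2d\ln(100Q)}.\tag{15}$$

At the start, $\Psi(\sigma_N)\le\mathbb E_\mu\Phi_1$. At the end, $\Psi(\sigma_{N_0})\ge\mathbb E_{\sigma_{N_0}}g$.

The last $N_0$ free cells form a uniform set independent of $F$. So a run on $F$ touches one of them with probability at most $QN_0/N=0.01$. A run that avoids them has the same output throughout $\sigma_{N_0}$. Hence $\mathbb E\,\Psi(\sigma_{N_0})\ge\mathbb E_\nu g-0.01$. Substituting the two endpoint bounds into (15) proves the lemma. ∎
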